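# Sharp Recurrence Horizons for Lightly Damped Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Bichuch and Mallada certify subsets of a region of attraction by checking that trajectories return to them within a horizon τ. Their guarantee takes τ to be a settling time. We determine how far it can be shortened for non-resonant oscillators in $\mathbb R^d$ with small damping α. If the eigenvectors are known to accuracy β, the optimal horizon has order $(\beta/\alpha)^{(d-2)/(d+2)}$ in continuous time and $(\beta/\alpha)^{d/(d+4)}$ for sampled trajectories, whereas settling takes time of order β/α. The Euclidean ball attains these rates, and no compact set of any shape does better. For unions of polytopes fitted to an exactly known nonlinear model, the optimal product of the horizon and the number of faces has the same exponents in 1/α. We also find the strictly larger optimal exponents when all trajectories must return at the same time.

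## I. Introduction

A set is τ-recurrent if no trajectory starting in it stays away from it for longer than τ. Shen, Bichuch and Mallada [1] showed that this property can replace invariance when estimating a region of attraction (ROA). They used it to learn balls and polyhedra inside the ROA from simulations. The horizon τ sets the length of those simulations, so one wants it as short as possible.

The horizons in [1, Theorems 3–5] are long enough for every trajectory to enter the set *and stay there*. Recurrence only asks for a visit. The difference matters for lightly damped oscillators, whose trajectories enter and leave a candidate set many times before settling. We find the exact order of the best horizon for such systems.

*1) Related Work:* Three lines of research are relevant.

*Recurrence:* Siegelmann, Paganini and Mallada [2] prove that, for a long enough horizon, any norm is a recurrent Lyapunov function in a practical sense. Liu and Mallada [3] give sufficient horizons for barrier functions. We know of no earlier matching bounds on the horizon of an optimally chosen recurrent set. Sharp return times are known for undamped unitary dynamics [4], but they concern the return of a state to its own neighborhood.

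*Common return times:* Finite-step Lyapunov methods [5], [6] ask for a decrease after one fixed time. For sets, this means that all points return simultaneously. Recurrence lets the time depend on the point, and we measure what that freedom gains.

*Complexity of invariant sets:* Lower bounds on the size of Lyapunov functions are known for switched [7] and polynomial [8] systems. The closest result to ours is planar. Working with the region of Karpelevič [9], Verbeken and Ginis [10] show that a rotation by a badly approximable angle, damped by α, needs on the order of $\alpha^{-1/3}$ vertices in an invariant convex polygon. This exponent is the two-dimensional, one-step case of our polyhedral law. That law covers any number of modes, longer horizons, non-convex sets and nonlinear damping.

*2) Contributions:* The optimal exponents of β/α are as follows. Here $d$ is even, and $d\ge4$ in continuous time.

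| Requirement | Continuous time | Sampled |
|---|---|---|
| The ball is entered for good, as in [1] | $1$ | $1$ |
| All points return together | $(d-2)/d$ | $d/(d+2)$ |
| Recurrence | $(d-2)/(d+2)$ | $d/(d+4)$ |

- Balls attain the last two rows (Theorem 1).
- No compact set with non-empty interior improves on them, even if it need only work for a fixed fraction of the uncertain systems (Theorem 2).
- A union of polytopes with $F$ faces, fitted to the exact model, needs $F\tau$ to be at least of order $1/\alpha$ raised to the exponent in the last row (Theorem 3).
- This trade-off is attained throughout, from one-step invariance to a single polytope with boundedly many faces (Theorem 4).

*3) Organization:* Section II sets up the problem. Section III treats sets chosen without the exact model, and Section IV treats polyhedral sets chosen with it. Section V applies the bounds to the algorithms of [1]. Section VI gives examples, and Section VII lists what remains open.

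## II. Problem Formulation

Let $\phi(t,x)$ be the flow of $\dot x=f(x)$, where $f$ is a $C^1$, globally Lipschitz field on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Distances to integer vectors use the latter.

Fix $\tau_s>0$. Trajectories are observed at times in $\mathcal T$, where $\mathcal T=[0,\infty)$ in the *continuous* case and $\mathcal T=\{0,\tau_s,2\tau_s,\dots\}$ in the *sampled* case. Horizons always satisfy $\tau\in\mathcal T$ and $\tau\ge\tau_s$.

**Definition 1 (Horizon).** A set $\mathcal R$ has *horizon* τ if, for all $x\in\mathcal R$ and $t\in\mathcal T$, some $t'\in\mathcal T\cap(t,t+\tau]$ satisfies $\phi(t',x)\in\mathcal R$. It has *synchronous horizon* τ if $\phi(T,\mathcal R)\subseteq\mathcal R$ for some $T\in\mathcal T\cap(0,\tau]$.

The first notion is the τ-recurrence of [1] in the continuous case. In the sampled case it is $k$-recurrence with $k=\tau/\tau_s$.

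### A. Frequencies

Fix $\omega_1,\dots,\omega_m>0$. Put $D=\operatorname{diag}(\omega)$, $U_t=e^{itD}$ and $\zeta(t)=(e^{i\omega_jt})_j$. The curve ζ lies on the torus $\mathbb T^m=\{\xi\in\mathbb C^m:|\xi_j|=1\ \forall j\}$.

In the sampled case, let $r=m$ and $\theta=\tau_s\omega/2\pi$. In the continuous case, assume $m\ge2$ and let $r=m-1$ and $\theta=(\omega_2,\dots,\omega_m)/\omega_1$.

**Assumption 1.** The vector θ is badly approximable. That is, for some $\gamma\in(0,1]$, the following holds with $\rho=r$:
$$\operatorname{dist}(q\theta,\mathbb Z^r)\ge\gamma q^{-1/\rho}\qquad(q=1,2,\dots).\tag{1}$$

The constants $c,C,C_0,\ldots>0$ depend only on ω, $\tau_s$ and the parameter κ below, unless stated otherwise. The next lemma is a classical transference argument [11].

**Lemma 1.** *Suppose (1) holds with $r-1<\rho\le r$, and let $\rho'=r/(1+\rho-r)$. Then, with constants that also depend on ρ:*

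*(a) $|\zeta(t)-\mathbf 1|_\infty\ge c\,t^{-1/\rho}$ for all $t\in\mathcal T$ with $t\ge\tau_s$.*

*(b) For all $\xi\in\mathbb T^m$, $\eta\in(0,1]$ and $t_0\in\mathcal T$, some $t\in\mathcal T\cap[t_0,t_0+C_0\eta^{-\rho'}]$ satisfies $|\zeta(t)-\xi|_\infty\le\eta$.*

*Under Assumption 1, $\rho=\rho'=r$.*

*Proof.* (a) The inequality $|e^{2\pi iy}-1|\ge4\operatorname{dist}(y,\mathbb Z)$ settles the sampled case. In the continuous case, put $\eta=|\zeta(t)-\mathbf 1|_\infty$ and let $q$ be an integer nearest to $\omega_1t/2\pi$. If $q=0$, then $\eta\ge2\omega_1\tau_s/\pi$. Otherwise $q\le\omega_1t/\pi$ and $\operatorname{dist}(q\theta,\mathbb Z^r)\le(1+|\theta|_\infty)\eta/4$, so (1) applies.

(b) Let $T=C\eta^{-\rho'}$ with $C\ge1$. The lattice
$$\{(q/T,(q\theta-p)/\eta):q\in\mathbb Z,\ p\in\mathbb Z^r\}$$
has determinant $1/(T\eta^r)$. Let $\lambda_1\le\dots\le\lambda_{r+1}$ be its successive minima in the maximum norm.

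A vector with $q\ne0$ has norm at least $|q|/T$ and at least $\gamma|q|^{-1/\rho}/\eta$. Other non-zero vectors have norm at least 1. Hence $\lambda_1^{1+\rho}\ge\gamma^\rho/(T\eta^\rho)$. By Minkowski's second theorem, $\lambda_1\cdots\lambda_{r+1}$ is at most the determinant, so
$$\lambda_{r+1}^{1+\rho}\le\gamma^{-\rho r}T^{r-1-\rho}\eta^{-r}=\gamma^{-\rho r}C^{r-1-\rho}.$$
Choose $C$ so that $\lambda_{r+1}\le1/(r+1)$. Rounding coefficients with respect to $r+1$ independent short lattice vectors puts every point within $1/2$ of the lattice.

Apply this to $(1/2,y/\eta)$, for any $y\in\mathbb R^r$. We get $0\le q\le T$ with $\operatorname{dist}(q\theta-y,\mathbb Z^r)\le\eta/2$. Replacing η by η/π proves the sampled case. In the continuous case, first wait until $\zeta_1=\xi_1$, and then wait a further $2\pi q/\omega_1$. ∎

**Remark 1.** By the Borel–Cantelli lemma, almost every ω satisfies (1) for each $\rho<r$, with some γ. Our lower bounds use only (a), our upper bounds use only (b), and none needs $r$ to be an integer. All the theorems therefore hold for almost every ω, with an arbitrarily small loss in the exponents.

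### B. Lightly Damped Systems

**Assumption 2.** We have $d=2m$. There are an invertible real-linear map $S:\mathbb R^d\to\mathbb C^m$ and a constant $\kappa\in(0,1]$ such that, on $\mathcal X=\{x:|Sx|\le1\}$, the variable $z=Sx$ obeys
$$\dot z=iDz+g(z),\qquad |g(z)|\le\alpha|z|,\qquad \operatorname{Re}\langle z,g(z)\rangle\le-\kappa\alpha|z|^2.$$

The term $g$ may be nonlinear and may couple the modes. For $|z_0|\le1$, the dissipation inequality and variation of constants give
$$|z(t)|\le e^{-\kappa\alpha t}|z_0|,\qquad |z(t)-U_tz_0|\le\alpha t|z_0|.\tag{2}$$
Thus $\mathcal X$ is an invariant ellipsoid in the ROA of the origin. Using it requires knowing $S$, and it generally belongs to neither of the families used in [1]. We measure its departure from a ball by
$$\chi(S)=\|S\|^2\|S^{-1}\|^2-1.$$
If $S$ is known to a small relative accuracy β, then $\chi(S)=O(\beta)$ in the nominal coordinates.

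## III. Model-free Recurrent Sets

### A. The Horizon of a Ball

The undamped motion winds around a torus and comes within η of any prescribed point in time $\eta^{-r}$. If we aim at the point of the torus nearest the origin, a miss of size η costs only $\beta\eta^2$. Balancing this cost against the decay $\alpha\eta^{-r}$ gives the following result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\chi(S)\le\beta$ and $\alpha\le\beta$. Suppose that $g(z)=-\alpha z$ or that $\beta\le\kappa/4$. Then every ball in $\mathcal X$ centered at the origin has a horizon at most $C(\beta/\alpha)^{r/(r+2)}$ and a synchronous horizon at most $C(\beta/\alpha)^{r/(r+1)}$.*

*Proof.* Write $\|S\|^2|x|^2=|z|^2+|Bz|^2=:E(z)$, where $B$ is real-linear and $\|B\|^2\le\beta$. We claim that $E(z(t))\le E(z_0)$ whenever some $\lambda\ge0$ satisfies
$$|BU_tz_0|^2\le|Bz_0|^2+\lambda|z_0|^2\qquad\text{and}\qquad\kappa\alpha t\ge2\lambda.\tag{3}$$
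If $g=-\alpha z$, then $E(z(t))\le e^{-2\alpha t}(1+\lambda)E(z_0)\le E(z_0)$. Now let $\beta\le\kappa/4$. If $\kappa\alpha t\ge1/2$, then $E(z(t))\le\frac54e^{-1}|z_0|^2\le E(z_0)$. Otherwise (2) gives
$$E(z(t))-E(z_0)\le(-\kappa\alpha t+2\beta\alpha t+\lambda)|z_0|^2\le0.$$
This proves the claim.

Put $\eta=(\alpha/\beta)^{1/(r+2)}$, so that $\alpha\eta^{-r}=\beta\eta^2$. Let $Q$ be the least element of $\mathcal T$ with $Q\ge\max\{C_0,10/\kappa,\tau_s\}\eta^{-r}$.

Given $z_0$, let $\xi\in\mathbb T^m$ minimize $|B(\xi_jz_{0,j})_j|^2$. Lemma 1(b) gives $t\in\mathcal T\cap[Q,2Q]$ with $\zeta_j(t)=e^{i\vartheta_j}\xi_j$ and $|\vartheta|_\infty\le\pi\eta/2$. The function
$$h(s)=|B(e^{is\vartheta_j}\xi_jz_{0,j})_j|^2$$
satisfies $h(0)\le|Bz_0|^2$, $h'(0)=0$ and $h''\le4\beta|\vartheta|_\infty^2|z_0|^2$. Hence (3) holds with $\lambda=5\beta\eta^2$. Every point of the ball thus returns at a time in $[Q,2Q]$, and iterating gives horizon $2Q$.

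For a common return time, take $\eta=(\alpha/\beta)^{1/(r+1)}$ and $\xi=\mathbf 1$ instead. Then $t$ does not depend on $z_0$, and (3) holds with $\lambda=2\beta\eta$. ∎

### B. No Shape Does Better

The lower bound needs only uncoupled linear oscillators with known eigenvalues. Write $x=(u_1,v_1,\dots,u_m,v_m)$. For $\sigma\in\mathbb C^m$ with all $\operatorname{Im}\sigma_j>0$, define
$$S_\sigma x=(u_j+\sigma_jv_j)_j,\qquad f_\sigma(x)=S_\sigma^{-1}(iD-\alpha I)S_\sigma x,$$
and let $\phi_\sigma$ be the flow of $f_\sigma$.

Given $0<\beta\le1$, draw the $\sigma_j$ independently and uniformly from the square
$$|\operatorname{Re}\sigma_j|\le\beta/10,\qquad|\operatorname{Im}\sigma_j-1|\le\beta/10.$$
The singular values of $S_\sigma$ are within $\sqrt2\beta/10$ of 1, so $\chi(S_\sigma)\le\beta$. We write $\mathbb P$ for outer probability over σ.

**Remark 2.** Take $\sigma_1=i(1-\beta/10)$. The trajectory of $(1,0,\dots,0)$ is outside the unit ball whenever $\cos\omega_1t=0$ and $t\le\beta/(10\alpha)$. The horizons of [1, Theorems 3–5] for this ball are therefore at least $\beta/(10\alpha)-\pi/\omega_1$, whichever Lyapunov function is used.

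We will show that a compact set usually has an outermost point that can return early only near its initial phases, up to sign. The underlying idea, that a random perturbation isolates a maximizer, is familiar from the isolation lemma [12] and from the almost-everywhere second differentiability of semiconvex functions [13].

**Lemma 2.** *Let $\mathcal R$ be compact with non-empty interior, and let $T>0$ and $0<\eta\le2$. Let $\mathcal E(T,\eta)$ be the event that every $x\in\mathcal R$ has a time $t\in[0,T]$ with $\phi_\sigma(t,x)\in\mathcal R$ and $|\zeta(2t)-\mathbf 1|_\infty\ge\eta$. Then*
$$\mathbb P(\mathcal E(T,\eta))\le\frac{4000\,m^2\alpha T}{\beta\eta^2}.$$

*Proof.* Put $\epsilon=m\alpha T$ and $s=8\epsilon/\eta$. If $s>1/4$, the bound exceeds 1, so assume $s\le1/4$. With $z_j=u_j+\sigma_jv_j$, define
$$W(\sigma,x)=\sum_j\log|z_j|,\qquad M(\sigma)=\max_{x\in\mathcal R}W(\sigma,x).$$
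The maximum is finite and attained. Only points with all $z_j\ne0$ matter.

Let $e$ be one of the $2m$ real coordinate directions of $\mathbb C^m$, with non-zero entry $e_j\in\{1,i\}$. Differentiating in σ gives
$$\partial_eW=\operatorname{Re}\frac{e_jv_j}{z_j},\qquad \partial_e^2W=-\operatorname{Re}\Big[\Big(\frac{e_jv_j}{z_j}\Big)^2\Big],\qquad \frac{v_j}{z_j}=\frac{1-\bar z_j/z_j}{2i\operatorname{Im}\sigma_j}.\tag{4}$$
All parameters used below have $\operatorname{Im}\sigma_j\ge1/2$. There $|\partial_eW|\le2$ and $|\partial_e^2W|\le4$, and $M$ is 2-Lipschitz along $e$.

Consider the corrected second difference
$$\Delta_e(\sigma)=M(\sigma+se)+M(\sigma-se)-2M(\sigma)+4s^2.$$
Let $x$ attain $M(\sigma)$, and let $y\in\mathcal R$. Bound one of $M(\sigma\pm se)$ from below using $x$, and the other using $y$. Taylor's formula, applied to the better of the two assignments, gives
$$\Delta_e(\sigma)\ge s\,|\partial_eW(\sigma,x)-\partial_eW(\sigma,y)|-\big(M(\sigma)-W(\sigma,y)\big).\tag{5}$$
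Taking $y=x$ shows that $\Delta_e\ge0$.

Next we bound the mean of $\Delta_e$. Fix the other coordinates of σ and parametrize the remaining one by $p\in[-b,b]$, where $b=\beta/10$. Let $H(p)=M(p+s)-M(p)$, so that $|H|\le2s$. Then
$$\int_{-b}^b\big(H(p)-H(p-s)\big)\,dp=\int_{b-s}^bH-\int_{-b-s}^{-b}H\le4s^2.$$
Hence $\mathbb E\Delta_e\le2s^2/b+4s^2\le30s^2/\beta$.

Now suppose that $\mathcal E(T,\eta)$ occurs. Apply it to a maximizer $x$, and put $y=\phi_\sigma(t,x)$. Then $M(\sigma)-W(\sigma,y)=m\alpha t\le\epsilon$. The flow multiplies $\bar z_j/z_j$ by $e^{-2i\omega_jt}$. By (4), some $v_j/z_j$ changes by at least $\eta/2.2$, so its real or imaginary part changes by at least $\eta/4$.

For the corresponding $e$, (5) gives $\Delta_e\ge s\eta/4-\epsilon=\epsilon$. Markov's inequality and a union bound over $e$ give
$$\mathbb P(\mathcal E(T,\eta))\le\frac{60ms^2}{\beta\epsilon}=\frac{3840\,m\epsilon}{\beta\eta^2}.\qquad∎$$

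**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal R\subset\mathbb R^{2m}$ be any compact set with non-empty interior. Then*
$$\mathbb P(\mathcal R\text{ has horizon }\tau\text{ under }f_\sigma)\le C\,\frac\alpha\beta\,\tau^{1+2/r},$$
$$\mathbb P(\mathcal R\text{ has synchronous horizon }\tau\text{ under }f_\sigma)\le C\,\frac\alpha\beta\,\tau^{1+1/r}.$$
*The constant does not depend on $\mathcal R$.*

*Proof.* If $\mathcal R$ has horizon τ, every point returns at some $t\in\mathcal T\cap(\tau,2\tau]$. By Lemma 1(a), the event $\mathcal E(2\tau,c\tau^{-1/r})$ occurs. Lemma 2 gives the first bound.

For the second, replace the common return time by a multiple $T\in(\tau,2\tau]$. By Lemma 1(a), some coordinate of $\zeta(2T)$ equals $e^{\pm i\vartheta}$ with $c\tau^{-1/r}\le\vartheta\le\pi$. The least integer $l$ with $l\vartheta\ge\pi/2$ has $l\vartheta\le\pi$. All points return at time $lT\le C\tau^{1+1/r}$, and $|\zeta(2lT)-\mathbf 1|_\infty\ge1$. So $\mathcal E(C\tau^{1+1/r},1)$ occurs, and Lemma 2 applies again. ∎

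Dilating a set does not change its horizons under a linear flow. Theorems 1 and 2 therefore combine as follows.

**Corollary 1.** *Let Assumption 1 hold and $0<\alpha\le\beta\le1$. Consider all systems $\dot x=S^{-1}(iD-\alpha I)Sx$ with $\chi(S)\le\beta$. The best horizon that one compact set with non-empty interior can have for all of them is $\Theta((\beta/\alpha)^{r/(r+2)})$. The best synchronous horizon is $\Theta((\beta/\alpha)^{r/(r+1)})$. A ball attains both orders.*

Substituting $r=d/2-1$ and $r=d/2$ gives the last two rows of the table.

## IV. Polyhedral Recurrent Sets

The polyhedral algorithms of [1] adapt their shape to the data, so Theorem 2 does not limit them. We now allow the set to depend on the exact model.

**Definition 2 (Polyhedral Set).** A *polyhedral set with $F$ faces* is a finite union of convex polytopes that have $F$ non-empty faces in total. Faces of all dimensions count, including the polytopes themselves.

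### A. Lower Bound

Here the system only needs to contain $m$ lightly damped modes. Its other states are unrestricted.

**Assumption 3.** There are a positively invariant set $\mathcal X\subseteq\mathbb R^d$ and a surjective real-linear map $\Pi:\mathbb R^d\to\mathbb C^m$ such that $|\Pi x|\le1$ and $|\Pi f(x)-iD\Pi x|\le\alpha$ on $\mathcal X$.

Assumption 2 implies this with $\Pi=S$. The next lemma says that a polyhedral set can approach its outermost torus only in $O(F)$ small spots. The proof uses quadratic penalization, as in the theory of viscosity solutions [13].

**Lemma 3.** *Let $\mathcal R$ be polyhedral with $F$ faces. Let $\Lambda:\mathbb R^d\to\mathbb C^m$ be real-linear, with $\prod_j|(\Lambda x)_j|\le1$ on $\mathcal R$. In any list of $6^mF+1$ points of $\mathbb T^m$, each within distance ε of $\Lambda\mathcal R$, two entries satisfy*
$$|\xi-\xi'|_\infty\le275\sqrt{m\epsilon}.$$

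*Proof.* Put $s=5\sqrt{m\epsilon}$. The claim is trivial if $s>1/2$, so assume $s\le1/2$.

For each listed ξ, choose one of the polytopes, $P$, whose image is within ε of ξ. Let $y$ maximize
$$\Phi_\xi(y)=\sum_j\log|(\Lambda y)_j|-\tfrac18|\Lambda y-\xi|^2$$
over $P$. The maximum is at least $m\log(1-\epsilon)-\epsilon^2/8\ge-3m\epsilon$. The sum of logarithms is non-positive, so $z=\Lambda y$ satisfies $|z-\xi|\le s$.

Label ξ by the face of $P$ that has $y$ in its relative interior. Also split the circle into six equal arcs, and record the arc containing each $\xi_j$. Two entries $\xi,\xi'$ have the same face and the same arcs. Let $y',z'$ belong to $\xi'$, and put $w=z'-z$ and $L=|\xi'-\xi|$.

The line through $y$ in direction $y'-y$ stays in the common face near $y$. The second derivative of $\Phi_\xi$ in this direction is therefore non-positive:
$$-\operatorname{Re}\sum_jp_j^2\le\tfrac14|w|^2\le\tfrac14(L+2s)^2,\qquad p_j:=w_j/z_j.\tag{6}$$

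Compare $p$ with the vector $q_j=(\xi_j'-\xi_j)/\xi_j=e^{i\vartheta_j}-1$, where $|\vartheta_j|\le\pi/3$. Since $q_j^2=-|q_j|^2e^{i\vartheta_j}$, we have $-\operatorname{Re}\sum_jq_j^2\ge L^2/2$. Since $|z_j|\ge1/2$ and $|q_j|\le1$,
$$|p-q|\le2|w-(\xi'-\xi)|+2|z-\xi|\le6s.$$
The left side of (6) is thus at least $L^2/2-6s(2L+6s)$. It follows that $L^2\le52sL+148s^2$, and hence $L\le55s$. ∎

**Theorem 3.** *Let Assumptions 1 and 3 hold. Let $\mathcal R\subseteq\mathcal X$ be polyhedral with $F$ faces, and suppose that $\mu:=\max_{x\in\mathcal R}\prod_j|(\Pi x)_j|>0$. If $\mathcal R$ has horizon τ, then*
$$F\tau\ge c\,(\mu/\alpha)^{r/(r+2)}.$$
*If it has synchronous horizon τ, then $\tau\ge c_F(\mu/\alpha)^{r/(r+1)}$, where $c_F>0$ also depends on $F$.*

The sets sought in [1] contain a ball $\mathcal B_\delta$ about the origin. For those sets, μ is bounded below in terms of δ and Π.

*Proof.* Let $x_0$ attain μ and put $z_0=\Pi x_0$. All $|z_{0,j}|\le1$, so all $|z_{0,j}|\ge\mu$. The map $(\Lambda x)_j=(\Pi x)_j/z_{0,j}$ satisfies the hypothesis of Lemma 3. Variation of constants gives
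$$|\Lambda\phi(t,x_0)-\zeta(t)|\le\alpha t/\mu.$$
Let $N=6^mF$, and let $0=t_0<\dots<t_N$ be any times at which $\phi(t,x_0)\in\mathcal R$. Lemma 3 yields $l<l'$ with
$$|\zeta(t_{l'}-t_l)-\mathbf 1|_\infty\le275\sqrt{m\alpha t_N/\mu}.\tag{7}$$

If $\mathcal R$ has horizon τ, choose $t_l\in\mathcal T\cap((2l-1)\tau,2l\tau]$ for $l\ge1$. All differences exceed $\tau_s$. Lemma 1(a) and (7) give $c\,t_N^{-1/r}\le\sqrt{\alpha t_N/\mu}$. Since $t_N\le2\cdot6^mF\tau$, the first bound follows.

In the synchronous case, take a common return time $T\in(\tau,2\tau]$. Dirichlet's approximation theorem gives a positive integer $q\le(4N)^m$ with
$$\eta:=\operatorname{dist}(qT\omega/2\pi,\mathbb Z^m)\le\frac1{4N}.$$
By Lemma 1(a), $\eta\ge c_F\tau^{-1/r}$. Put $p=\lceil1/(4N\eta)\rceil$ and $t_l=lpqT$.

Then $1/(4N)\le p\eta\le1/(2N)$. A coordinate attaining η shows that the left side of (7) is at least $1/N$. Also $t_N\le qT/(2\eta)\le C_F\tau^{1+1/r}$. Substituting both into (7) proves the second bound. ∎

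### B. A Matching Construction

We use thin slabs that are tangent to the tori and rotate with them. Throughout this subsection, Assumption 2 holds and we work in the coordinates $z$, with $|z|\le1$.

Put $\epsilon_0=\kappa^2/16$, and let $w(t)=U_{-t}z(t)$ be a non-zero trajectory seen in the rotating frame. For every unit vector $a\in\mathbb C^m$,
$$\operatorname{Re}\langle a,w\rangle\ge(1-2\epsilon_0)|w|\quad\Longrightarrow\quad\operatorname{Re}\langle a,\dot w\rangle\le-\tfrac12\kappa\alpha|w|.\tag{8}$$
Indeed, the hypothesis gives $\big|a-w/|w|\big|\le\kappa/2$, while $|\dot w|\le\alpha|w|$ and $\operatorname{Re}\langle w,\dot w\rangle\le-\kappa\alpha|w|^2$.

Let $\mathcal D$ consist of the vectors $p/|p|$ with $p\in\mathbb Z^m$ and $0<|p|_\infty\le p_0$. Fix $p_0$ so large that the polyhedral norm $\nu(u)=\max_{a\in\mathcal D}a^Tu$ on $\mathbb R^m$ satisfies $(1-\epsilon_0)|u|\le\nu(u)\le|u|$. Extend it to a $U_t$-invariant norm on $\mathbb C^m$ by
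$$\hat\nu(z)=\nu(|z_1|,\dots,|z_m|)=\max\{\operatorname{Re}\langle a,z\rangle:(|a_j|)_j\in\mathcal D\}.$$
Note that $\nu(\operatorname{Re}z)\le\hat\nu(z)$. Applying (8) to the maximizing vectors bounds the right derivative of $\hat\nu$ along a trajectory, and gives
$$\hat\nu(z(t))\le e^{-\kappa\alpha t/2}\hat\nu(z_0).\tag{9}$$

**Lemma 4.** *If $u,v\in\mathbb R^m$, $\nu(u)\le s$ and $s\ge1/4$, then $\hat\nu(u+iv)\le s+8|v|^2$.*

*Proof.* Put $y_j=|u_j+iv_j|$. We may assume $\nu(y)>1/4$. Let $a\in\mathcal D$ have non-negative entries and attain $\nu(y)$.

If $0<a_j<1$, setting $a_j$ to zero and renormalizing gives another element of $\mathcal D$. Hence
$$\nu(y)-a_jy_j\le\sqrt{1-a_j^2}\,\nu(y)\le(1-a_j^2/2)\,\nu(y),$$
and so $y_j\ge a_j/8$. This is also true if $a_j=1$. Since $y_j-|u_j|\le v_j^2/y_j$ whenever $a_j>0$, we get $\nu(y)\le\sum_ja_j|u_j|+8|v|^2\le s+8|v|^2$. ∎

Let $Z$ be the cube $|\operatorname{Re}z|_\infty,|\operatorname{Im}z|_\infty\le1/(4\sqrt{2m})$. It lies in $\{|z|\le1/4\}$.

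**Theorem 4.** *Let Assumptions 1 and 2 hold, with $\alpha\le\alpha_0(\omega,\tau_s,\kappa)$. Each of the following exists, contains $Z$, lies in $\{|z|\le1\}$, and can be chosen independently of $g$:*

*(i) for every horizon τ, a polyhedral set with horizon τ and $F\le C\max\{1,\alpha^{-r/(r+2)}/\tau\}$;*

*(ii) a convex polytope with $F\le C$ and a horizon at most $C\alpha^{-r/(r+2)}$;*

*(iii) a convex polytope with $F\le C$ and a synchronous horizon at most $C\alpha^{-r/(r+1)}$.*

*Proof.* Put $\eta=\alpha^{1/(r+2)}$ and $C_1=\max\{2^rC_0,320m/\kappa,\tau_s\}$. Choose $Q\in\mathcal T\cap[C_1\eta^{-r},2C_1\eta^{-r}]$. Then $C_1\eta^2\le\alpha Q\le2C_1\eta^2$. Take $\alpha_0$ so small that $4\alpha Q\le\eta$ and $8\sqrt m\,\eta\le\epsilon_0$.

Let $s(t)=\frac12-\kappa\alpha t/10$ and $K(t)=\{\hat\nu\le s(t)\}$. For $0\le t\le3Q$, define
$$P(t)=U_t\{u+iv:\ \nu(u)\le s(t),\ |v|_\infty\le\eta+\alpha t\}.$$
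In this range $s(t)\ge1/4$ and $|v|\le2\sqrt m\,\eta\le\epsilon_0/4$. Each $P(t)$ is a polytope in the unit ball with at most $C$ faces. We need three properties.

*(P1) A trajectory with $z(t_1)\in P(t_1)$ has $z(t)\in P(t)$ for $t_1\le t\le3Q$.* Write $w=u+iv$. The bound on $v$ persists because $|\dot w|\le\alpha$. At any time when $\nu(u)\ge s(t)$, we have
$$|w|\le\frac{\nu(u)}{1-\epsilon_0}+\epsilon_0\nu(u)\le\frac{\nu(u)}{1-2\epsilon_0}.$$
By (8), the right derivative of $\nu(u)$ is then at most $-\kappa\alpha/8<\dot s$. So the bound on $u$ persists as well.

*(P2) $P(t)\subseteq K(t-Q)$.* This follows from Lemma 4, because $8|v|^2\le32m\eta^2\le\kappa\alpha Q/10$.

*(P3) Every $z\in K(Q)$ lies in $P(t)$ for some $t\in\mathcal T\cap[0,Q]$.* Lemma 1(b) gives a time in this range with $|\operatorname{Im}U_{-t}z|_\infty\le\eta$. Moreover, $\nu(\operatorname{Re}U_{-t}z)\le\hat\nu(z)\le s(Q)\le s(t)$.

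(i) It suffices to treat $\tau\le Q$. Put $J=\lfloor2Q/\tau\rfloor+1$, so that $2Q<J\tau\le3Q$, and let
$$\mathcal R=Z\cup\bigcup_{j=0}^JP(j\tau).$$
This set has at most $CQ/\tau$ faces. By (P1), a point of $P(j\tau)$ with $j<J$ is in $\mathcal R$ after time τ.

Every other point of $\mathcal R$ lies in $Z\cup P(J\tau)$, which is contained in $K(Q)$ by (P2). By (P3), it lies in some $P(t)$ with $t\le Q$. Let $j\tau$ be the first multiple of τ exceeding $t$. Then $j<J$, and the point reaches $P(j\tau)$ after time $j\tau-t\in(0,\tau]$.

Iterating gives returns with gaps at most τ. At least every second gap equals τ, so the return times are unbounded.

(ii) Let $\mathcal R$ be the convex hull of $P(0)\cup Z$. By (P2), $\mathcal R\subseteq K(-Q)$. For $z_0\in\mathcal R$, (9) then gives $\hat\nu(z(t))\le1/2$ for all $t\ge Q$. Lemma 1(b) gives $t\in\mathcal T\cap[Q,2Q]$ with $|\operatorname{Im}U_tz_0|_\infty\le\eta/2$. By (2), $|\operatorname{Im}z(t)|_\infty\le\eta$. Hence $z(t)\in P(0)$, and $\mathcal R$ has horizon $2Q$.

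(iii) Choose finitely many unit vectors $a\in\mathbb C^m$ such that $G(z)=\max_a\operatorname{Re}\langle a,z\rangle\ge(1-\epsilon_0)|z|$. Let $\mathcal R=\{G\le1/2\}$. By (8), $G(w(t))\le e^{-\kappa\alpha t/2}G(z_0)$.

Now put $\eta=\alpha^{1/(r+1)}$. Lemma 1(b) gives $t\in\mathcal T$ with $4\eta^{-r}/\kappa\le t\le C\eta^{-r}$ and $|\zeta(t)-\mathbf 1|_\infty\le\eta$. For every $z_0\in\mathcal R$,
$$G(z(t))\le(1+2\eta)G(w(t))\le(1+2\eta)e^{-2\eta}G(z_0)\le G(z_0).\qquad∎$$

These sets contain $Z$, so they have $\mu\ge c$. Theorem 3 is therefore sharp up to constants.

## V. Consequences for Learning

The algorithms of [1] sample uniformly from the current set. A sample that does not return within $k$ steps is a counter-example. A radius or facet offset is then lowered so as to exclude it with a margin $\varepsilon>0$. In this section we are in the sampled case, so $r=m$.

**Corollary 2 (Spheres).** *Under the hypotheses of Theorem 1, let $k\ge C(\beta/\alpha)^{m/(m+2)}$. Let ℓ be the radius of the largest ball in $\mathcal X$ centered at the origin. Then no update of the single-center sphere algorithm takes the radius below $\ell-\varepsilon$.*

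*Proof.* By Theorem 1, a point $p$ with $|p|\le\ell$ returns to the ball of radius $|p|$ within $k$ steps. Every counter-example thus has $|p|>\ell$, and the new radius is $|p|-\varepsilon$. ∎

**Corollary 3 (Polyhedra).** *Let Assumptions 1 and 3 hold. Run the polyhedral algorithm with $h$ centers, $n$ directions and fixed $k$, starting from a bounded subset of $\mathcal X$. There is $c'>0$, depending also on $d$, δ and Π, such that if*
$$h\,n^{\lfloor d/2\rfloor}\,k<c'\alpha^{-m/(m+2)},$$
*then almost surely the approximation eventually fails to contain $\mathcal B_\delta$. This holds for all centers, directions and margins.*

*Proof.* Suppose the current set contains $\mathcal B_\delta$ and its counter-examples have zero volume. Let $\mathcal R$ be the union of its full-dimensional pieces. This closed set still contains $\mathcal B_\delta$.

The flow preserves null sets, so almost every point of $\mathcal R$ returns to $\mathcal R$ within $k$ steps. The returning points form a closed set, and $\mathcal R$ is the closure of its interior. Hence $\mathcal R$ has horizon $k\tau_s$.

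A $d$-dimensional polytope with at most $n$ facets has $O_d(n^{\lfloor d/2\rfloor})$ faces [14]. For small $c'$, this contradicts Theorem 3.

So while the set contains $\mathcal B_\delta$, another update occurs almost surely. Each update lowers an offset of a non-empty piece by at least $\varepsilon$. The initial set is bounded, so only finitely many updates are possible. ∎

## VI. Examples

Take continuous time and $\omega=(1,\sqrt2)$. Assumption 1 holds with $r=1$.

*Two oscillators.* Consider
$$\ddot q_j+2\alpha\dot q_j+(\omega_j^2+\alpha^2)q_j=0,\qquad j=1,2.$$
The coordinates $z_j=\dot q_j+\alpha q_j+i\omega_jq_j$ give $g=-\alpha z$, with $\chi(S)$ bounded as $\alpha\to0$. By Theorem 1, the unit ball in position–velocity coordinates has a horizon $O(\alpha^{-1/3})$. Among polytopes of fixed inner and outer size with a sufficiently large fixed number of faces, the best horizon is $\Theta(\alpha^{-1/3})$. The best synchronous horizon is $\Theta(\alpha^{-1/2})$.

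*Nonlinear damping.* The system
$$\dot z=iDz-\frac{|z|^2}{1+|z|^2}\,z$$
on $\mathbb C^2$ is globally asymptotically stable. On $\{|z|\le\ell\}$ it satisfies Assumption 3 with $\Pi z=z/\ell$ and $\alpha=\ell^2$.

Let $P$ be any polytope in the unit ball with the origin in its interior. By Theorem 3, every horizon of $\ell P$ is at least $c_P\ell^{-2/3}$. The small sublevel sets of a recurrent Lyapunov function share one horizon [2, Lemma 3]. Hence no polyhedral norm is a recurrent Lyapunov function for this system, for any τ. The restriction to practical stability in the asymptotic converse theorem of [2] therefore cannot be dropped.

## VII. Conclusions and Future Work

For non-resonant, lightly damped oscillators, the horizon guaranteed in [1] can be shortened by exactly a factor of order $(\beta/\alpha)^{2/(r+2)}$. A ball achieves this whole improvement. Polyhedral sets fitted to the model obey the same exponent, with faces and horizon traded one for one.

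Three questions remain open. Our lower bounds do not cover unions of balls whose radii are tuned separately to the model. The optimal polyhedra use directions adapted to the modes, and we do not know whether the random directions of [1] suffice. Finally, Theorem 4(i) uses non-convex sets, and the sharp trade-off for a single convex polytope with a growing number of facets is not determined here.
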